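# A Projected K-Iteration for Nonexpansive Mappings in Hilbert Spaces and a Sharp Integral Test for Its Variation

Claude

*Autonomous unpublished manuscript*

We continue the recursion that defines the $K$-mapping along an arbitrary sequence of nonexpansive mappings with a common fixed point, using weights bounded away from zero. If one fixed metric projection, acting in a countable product of copies of the Hilbert space, is inserted after each step, the iterates converge strongly to a point fixed by every mapping used infinitely often. Given a gauge $\varphi$ with $\int_0^1\varphi(t)t^{-3}\,dt<\infty$, the projection can be chosen so that the iterates always have finite $\varphi$-variation. In dimension at least two, this condition is also necessary for every scheme that inserts nonexpansive corrections in Hilbert direct sums and converges to its starting point when all the mappings are the identity.

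## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $T$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $F(T)$ stands for its fixed point set.

Mann's iteration [1] dates from 1953. In 1975, Genel and Lindenstrauss [2] showed that it may fail to converge in norm. In 2005, Kim and Xu [3] obtained strong convergence by adding an anchor with a vanishing weight.

In 2009, Kangtunyakarn and Suantai [4] associated the *$K$-mapping* with mappings $T_1,\dots,T_N$ and weights $\gamma_1,\dots,\gamma_N$. Its value at $x_0$ is the point $x_N$ given by

$$x_n=\gamma_nT_nx_{n-1}+(1-\gamma_n)x_{n-1}.\tag{1.1}$$

In 2010, Singthong and Suantai [5] proved, under six control conditions, the strong convergence of

$$y_n=\beta_nx_n+(1-\beta_n)K_nx_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).\tag{1.2}$$

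Here the $K_n$ are $K$-mappings with weights in a compact subinterval of $(0,1)$, $f$ is a contraction, and $A$ is strongly positive. The projection serves to keep the iterates in $C$. Strong convergence comes from the terms containing $\alpha_n$, and the proof uses a finite family visited in a fixed order.

Suppose instead that (1.1) is never stopped and that its weights stay away from zero. It can then diverge even in the plane. Take $x_0=(1,0)$ and $\gamma_n=1/2$, and let $T_n$ be the reflection in the line through $0$ at angle $\sum_{i\le n}1/i$. The iterates circle forever, with norms at least $\prod_i\cos(1/i)>0$. In infinite dimensions, three orthogonal projections in a suitable order already give divergence in norm, by work of Paszkiewicz, Kopecká and Müller [6, 7].

We ask whether *a metric projection alone*, with no anchor and no vanishing parameter, can make (1.1) converge strongly, and how little the resulting iterates can be made to oscillate.

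Fix $\mu_k>0$ with $\mu=\sum_{k\ge1}\mu_k<\infty$. Let $E$ be the Hilbert space of sequences $\xi=(y,b_1,b_2,\dots)$ in $H$ with $\|\xi\|^2=\|y\|^2+\sum_k\mu_k\|b_k\|^2<\infty$. The set

$$S=\{\xi\in E:\ \|y-b_k\|\le2^{-k}\text{ for all }k\ge1\}$$

is closed and convex. Starting from $x_0=b_{0,k}=x\in C$, we define

$$\begin{aligned}y_n&=\gamma_nT_nx_{n-1}+(1-\gamma_n)x_{n-1},\\ (x_n,b_{n,1},b_{n,2},\dots)&=P_S(y_n,b_{n-1,1},b_{n-1,2},\dots).\end{aligned}\tag{1.3}$$

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and equals $1$ on $[1,\infty)$. The *$\varphi$-variation* of $\{x_n\}$ is

$$V_\varphi=\sup_{n_0<n_1<\cdots}\ \sum_{j\ge1}\varphi(\|x_{n_j}-x_{n_{j-1}}\|).$$

Let $J_\tau$ be the supremum of the number of pairs $m_1<n_1\le m_2<n_2\le\cdots$ with $\|x_{n_j}-x_{m_j}\|\ge\tau$. Clearly $\varphi(\tau)J_\tau\le V_\varphi$. The decisive condition will be

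$$\int_0^1\frac{\varphi(t)}{t^3}\,dt<\infty.\tag{1.4}$$

For each $\kappa>0$, it is equivalent to $\sum_k4^k\varphi(\kappa2^{-k})<\infty$.

We compare (1.3) with all methods of the following kind.

**Definition 1.1.** A *nonexpansive scheme* on $H$ consists of Hilbert direct sums $E_n=H\oplus G_n$, nonexpansive mappings $P_n:E_{n-1}\to E_n$, and an arbitrary initialization $x\mapsto\xi_0=(x,g_0)\in E_0$. It generates

$$\xi_n=(x_n,g_n)=P_n\big(\gamma_nT_nx_{n-1}+(1-\gamma_n)x_{n-1},\ g_{n-1}\big).\tag{1.5}$$

We require that, for every $x\in H$, $x_n\to x$ when all $T_n$ are the identity.

In such a scheme, an error in the state is never amplified. The corrections may be nonlinear and depend on $n$, and the memory $G_n$ may grow. For $C=H$, both (1.1) and (1.3) are examples.

We prove that (1.3) converges strongly whenever the $T_n$ have a common fixed point, and that suitable $\mu_k$ give finite $\varphi$-variation under (1.4). If $\dim H\ge2$ and (1.4) fails, no nonexpansive scheme gives finite $\varphi$-variation for all such sequences. Thus finite $r$-variation can be guaranteed exactly for $r>2$, the range in Lépingle's martingale inequality [8].

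The closest earlier method is the shrinking projection method of Takahashi, Takeuchi and Kubota [9]; see also Combettes [10] for general orders. It takes $x_n=P_{C_n}x_0$, where $C_n$ is cut out of $C$ by all the inequalities $\|T_ix_{i-1}-z\|\le\|x_{i-1}-z\|$, $i\le n$. Since $\|x_n-x_m\|^2\le\|x_n-x_0\|^2-\|x_m-x_0\|^2$ for $m<n$, its iterates have finite quadratic variation. Our necessity theorem therefore shows that no nonexpansive scheme reproduces that method, and that some stability hypothesis is needed in the theorem. For uncorrected products, strong summability of the steps is known for special finite families of projections; see Bauschke and Tung [11] on the Güntürk–Thao theorem.

Several ideas are borrowed. Product space formulations go back to Pierra [12]. The vectors $b_{n,k}$ are play operators, combined as in the Prandtl–Ishlinskii model of hysteresis [13]. Estimate (2.2) adapts Moreau's argument for fixed point sets with an interior point [14]. Adly and Attouch [15] used dry friction with one threshold to obtain trajectories of finite length leading to approximate solutions. The comparison in (2.6) is modelled on Melan's shakedown argument in plasticity [16].

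Four lemmas prepare the proofs. The first is standard; see [5, Lemma 1.9].

**Lemma 1.2.** *The metric projection $P_D$ onto a nonempty closed convex subset $D$ of a Hilbert space is nonexpansive, and $\langle h-P_Dh,P_Dh-w\rangle\ge0$ for all $h$ and all $w\in D$.*

The next lemma is the source of the integral test.

**Lemma 1.3.** *Let $D$ be a nonempty bounded closed convex subset of a Hilbert space $Z$, and let $h\in Z$. For $t>0$, let $h_t$ be the projection of $h$ onto $t^{-1}(D-D)$, and put $\omega(t)=\langle h-h_t,h_t\rangle$. Then $\|h_t\|\le\|h\|$, $\omega(t)\ge0$, and*

$$|\langle h-h_t,w-w'\rangle|\le t\,\omega(t)\quad(w,w'\in D),\qquad\sum_{l=0}^\infty\omega(2^{-l})\le\|h\|^2.$$

*Proof.* The set $D-D$ is convex, symmetric and weakly compact, and it contains $0$. Lemma 1.2 gives all assertions except the last. Since $2h_{2t}\in t^{-1}(D-D)$, it also gives $\langle h-h_t,2h_{2t}\rangle\le\omega(t)$. Hence

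$$\|h-h_{2t}\|^2\ge\|h-h_t\|^2+2\langle h-h_t,h_t-h_{2t}\rangle\ge\|h-h_t\|^2+\omega(t).$$

Sum over $t=2^{-l}$ and use $\|h-h_2\|\le\|h\|$. ∎

For the remaining two lemmas, fix a nonexpansive scheme, weights $\gamma_n\in[a,1]$ with $a>0$, and orthonormal vectors $e_1,e_2\in H$. Let $H_0$ be their span, and let $\pi$ denote the orthogonal projection of each $E_n$ onto $H_0$. Fix also a free ultrafilter $\mathcal U$ on $\mathbb N$.

A *free orbit* is a sequence $\zeta=(\zeta_n)_{n\ge m}$ with $\zeta_m\in E_m$ arbitrary and $\zeta_n=P_n\zeta_{n-1}$ for $n>m$.

**Lemma 1.4.** *There are a Hilbert space $Z$, a vector $[\zeta]\in Z$ for each free orbit $\zeta$, and a linear mapping $L:Z\to H_0$ with $\|L\|\le1$, such that:*

(i) *$\|\zeta_n-\chi_n\|$ decreases to $\|[\zeta]-[\chi]\|$ for all free orbits $\zeta,\chi$;*

(ii) *$L[\zeta]=\lim_{\mathcal U}\pi\zeta_n$;*

(iii) *the closure $\Gamma$ of the set of all $[\zeta]$ is convex, and $L\Gamma=H_0$;*

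(iv) *the free orbit $o$ of the initial state belonging to $x=0$ has $[o]=0$.*

*Proof.* Distances between free orbits are nonincreasing. By polarization, $\lim_n\langle\zeta_n-o_n,\chi_n-o_n\rangle$ exists. This limit is a positive semidefinite kernel, so it equals $\langle[\zeta],[\chi]\rangle$ for some vectors spanning a dense subspace of a Hilbert space $Z$. This proves (i) and (iv).

By Definition 1.1, $\pi o_n\to0$. Thus each sequence $\pi\zeta_n$ is bounded, and for finite linear combinations,

$$\Big\|\sum_ic_i\lim_{\mathcal U}\pi\zeta^i_n\Big\|\le\lim_n\Big\|\sum_ic_i(\zeta_n^i-o_n)\Big\|=\Big\|\sum_ic_i[\zeta^i]\Big\|.$$

So (ii) defines a linear mapping of norm at most $1$. The free orbit $\zeta$ of the initial state belonging to $x\in H_0$ has $L[\zeta]=x$, whence $L\Gamma=H_0$.

Finally, let $w_n$ be the vector of the free orbit starting at time $n$ from $(\zeta_n+\chi_n)/2$. Its distances to $[\zeta]$ and $[\chi]$ are at most $\|\zeta_n-\chi_n\|/2$. By (i) and the parallelogram law, $w_n\to([\zeta]+[\chi])/2$. Hence $\Gamma$ is convex. ∎

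Run the scheme from $x=0$. Once $T_1,\dots,T_m$ have been chosen, we call the vector of the free orbit starting at $\xi_m$ the *position*. The initial position is $0$. Put $p=100e_1$.

**Lemma 1.5.** *Suppose that the position $z$ at time $m$ satisfies $\|z\|\le1$. Let $0<\sigma\le a$, a sign $\pm$, and a compact set $\Omega\subset\Gamma$ be given. There are $n\ge m$, a hyperplane through $p$, and $d\in H_0$ with the following property. If $T_{m+1}=\dots=T_n=I$ and $T_{n+1}$ is the projection onto that hyperplane, then the new position $z^+$ satisfies:*

(i) *$\|d\|=\sigma$, $\ \pm\langle d,e_2\rangle\ge3\sigma/4$, and $|\langle p-Lz,d\rangle|\le2\sigma^2/a$;*

(ii) *$\|\pi\xi_n-Lz\|\le\sigma$ and $\|z^+-z\|\le\sigma$;*

(iii) *the affine function*

$$\delta(w)=\|z-w\|^2+2\langle L(z-w),d\rangle+2\sigma^2-\|z^+-w\|^2\tag{1.6}$$

*is nonnegative on $\Omega$.*

*Proof.* Let $\zeta$ be the free orbit starting at $\xi_m$. Choose finitely many free orbits $\chi^i$ so that every point of $\Omega$ is within $\sigma/8$ of some $[\chi^i]$. By Lemma 1.4, there is $n\ge m$ at which all these orbits are defined and

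$$\|\pi\zeta_n-Lz\|\le\frac\sigma{16},\qquad\|\pi\chi_n^i-L[\chi^i]\|\le\frac\sigma{16},\qquad\|\zeta_n-\chi^i_n\|^2\le\|z-[\chi^i]\|^2+\frac{\sigma^2}4.$$

Put $y=\pi\zeta_n$, so that $\|y\|\le2$. On each unit half-circle in $H_0$ from $e_1$ to $-e_1$, the intermediate value theorem gives $\nu$ with $\langle p-y,\nu\rangle=\sigma/\gamma_{n+1}\le1$. Such a vector has $|\langle\nu,e_1\rangle|\le3/100$. On the appropriate half-circle, therefore, $\pm\langle\nu,e_2\rangle\ge3/4$.

Take the hyperplane $p+\nu^\perp$ and $d=\sigma\nu$. Then (i) holds. Also $\gamma_{n+1}(T_{n+1}x_n-x_n)=d$, so $\xi_{n+1}=P_{n+1}(\zeta_n+(d,0))$. For every free orbit $\chi$ defined at time $n$, it follows that

$$\|z^+-[\chi]\|^2\le\|\zeta_n-\chi_n\|^2+2\langle\pi(\zeta_n-\chi_n),d\rangle+\sigma^2.$$

The choice $\chi=\zeta$ completes (ii). The choice $\chi=\chi^i$ gives $\delta([\chi^i])\ge\sigma^2/2$. The Lipschitz constant of $\delta$ is at most $2\|z^+-z\|+2\|d\|\le4\sigma$, and (iii) follows. ∎

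We call one application of Lemma 1.5 a *push*.

## 2. Main Results

We first treat (1.3), and then show that no nonexpansive scheme admits a larger class of gauges.

**Theorem 2.1.** *Let $\{T_n\}$ be nonexpansive mappings of $C$ into itself with $F=\bigcap_nF(T_n)\ne\emptyset$, and let $\gamma_n\in[a,1]$ with $a>0$. Then (1.3) is well defined, and the following hold.*

(i) *The sequence $\{x_n\}$ converges strongly to some $q\in C$, and $\|T_nq-q\|\to0$. In particular, $q$ is fixed by every mapping that occurs infinitely often.*

(ii) *Each $x_n$, and hence $q$, is a $\sqrt{1+\mu}$-Lipschitz function of the starting point $x$.*

(iii) *If $\varphi$ is a gauge, $\theta>0$, and $\mu_k\ge\theta\,4^k\varphi(2^{3-k})$ for all $k$, then*

$$V_\varphi\le\frac{1+\mu}{4\theta}\,\operatorname{dist}(x,F)^2.\tag{2.1}$$

*Proof.* Applying $P_C$ to every coordinate defines a nonexpansive mapping of $E$. It maps $S$ into $S$ and fixes each point whose coordinates lie in $C$. By uniqueness of nearest points, the projection of such a point onto $S$ again has its coordinates in $C$. Thus (1.3) is well defined.

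Write $\eta_n=(y_n,b_{n-1,1},b_{n-1,2},\dots)$ and $\xi_n=P_S\eta_n$, with $\xi_0=(x,x,\dots)$. Both steps $\xi_{n-1}\mapsto\eta_n\mapsto\xi_n$ are nonexpansive, which proves (ii).

Take $u\in F$ and put $\hat u=(u,u,\dots)$. For fixed $n$, let $\nu_k$ be the unit vector in the direction of $b_{n-1,k}-b_{n,k}$, or $0$ if this difference vanishes. The point $w=(u,u+2^{-1}\nu_1,u+2^{-2}\nu_2,\dots)$ belongs to $S$. By Lemma 1.2,

$$\langle\eta_n-\xi_n,\xi_n-\hat u\rangle\ge\langle\eta_n-\xi_n,w-\hat u\rangle=\sum_k\mu_k2^{-k}\|b_{n,k}-b_{n-1,k}\|.$$

Since $\|\eta_n-\hat u\|\le\|\xi_{n-1}-\hat u\|$, we obtain

$$\|\xi_n-\hat u\|^2+\|y_n-x_n\|^2+2\sum_k\mu_k2^{-k}\|b_{n,k}-b_{n-1,k}\|\le\|\xi_{n-1}-\hat u\|^2.\tag{2.2}$$

Put $\ell_k=\sum_n\|b_{n,k}-b_{n-1,k}\|$. Summing (2.2) and minimizing over $u$ gives

$$\sum_n\|y_n-x_n\|^2+2\sum_k\mu_k2^{-k}\ell_k\le(1+\mu)\operatorname{dist}(x,F)^2.\tag{2.3}$$

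In particular, each sequence $\{b_{n,k}\}_n$ converges. Because $\xi_n\in S$,

$$\|x_n-x_m\|\le\|b_{n,k}-b_{m,k}\|+2^{1-k}\quad\text{for all }k,m,n.\tag{2.4}$$

Hence $\{x_n\}$ is a Cauchy sequence. Let $q$ be its limit. By (2.3), $y_n\to q$ as well, and so

$$\|T_nq-q\|\le2\|x_{n-1}-q\|+a^{-1}\|y_n-x_{n-1}\|\to0.$$

This proves (i).

Finally, set $\psi(t)=2\sum_k\mu_k2^{-k}(t-2^{1-k})_+$. For any $n_0<n_1<\cdots$, (2.3) and (2.4) give

$$\sum_j\psi(\|x_{n_j}-x_{n_{j-1}}\|)\le2\sum_k\mu_k2^{-k}\ell_k\le(1+\mu)\operatorname{dist}(x,F)^2.$$

For $t>0$, take the least $k\ge1$ with $2^{2-k}\le t$. Then $\varphi(t)\le\varphi(2^{3-k})$, so $\psi(t)\ge4^{1-k}\mu_k\ge4\theta\varphi(t)$. This proves (iii). ∎

**Remark 2.2.** The point $x_n$ is the minimizer over $z\in H$ of

$$\|z-y_n\|^2+\sum_k\mu_k\big(\|z-b_{n-1,k}\|-2^{-k}\big)_+^2,$$

and $b_{n,k}$ is the projection of $b_{n-1,k}$ onto the ball of radius $2^{-k}$ about $x_n$. To store only finitely many vectors at each step, replace $S$ at step $n$ by its subset on which $b_k=y$ for $k>n$. The same proof, with $\nu_k=0$ for $k>n$, gives (i) and (ii).

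**Theorem 2.3.** *Let $\dim H\ge2$, let $\gamma_n\in[a,1]$ with $a>0$, and let $\varphi$ be a gauge for which (1.4) fails. For every nonexpansive scheme there is a sequence $\{T_n\}$, consisting of the identity and of projections onto hyperplanes through one point, such that the iterates from $x=0$ satisfy*

$$\limsup_{\tau\to0}\varphi(\tau)J_\tau=\infty.$$

*In particular, $V_\varphi=\infty$.*

*Proof.* We use the notation of Lemmas 1.4 and 1.5. The plan is to push back and forth at scales where Lemma 1.3 shows that doing so hardly moves the position.

Put $D=\{w\in\Gamma:\|w\|\le1\}$. Choose $w_\pm\in\Gamma$ with $Lw_\pm=\pm5e_2$, and let $\Lambda=1+\max\|w_\pm\|$. For $v\in H_0$, write $v^{(i)}=\langle v,e_i\rangle$.

Apply Lemma 1.3 to $L^*e_1$ and $L^*e_2$, and let $\omega$ be the sum of the two resulting functions. Define a linear mapping $B_t:H_0\to Z$ by $B_te_i=(L^*e_i)_t$. Then $\sum_l\omega(2^{-l})\le2$, $\|B_tv\|\le|v^{(1)}|+|v^{(2)}|$, and

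$$|\langle L(w-w'),d\rangle-\langle w-w',B_td\rangle|\le t\,\omega(t)\|d\|\qquad(w,w'\in D,\ d\in H_0).\tag{2.5}$$

*Step 1: parameters.* The sequence $\{T_n\}$ is built in stages $s=1,2,\dots$. In stage $s$, put

$$\lambda=\frac{2^{-s}}{28},\qquad\varepsilon=\frac{\lambda t}{24},\qquad\tau=\frac{\varepsilon}{32\Lambda^2},$$

where $t=2^{-l}\le1$ is chosen so that $2s\,t^2\omega(t)\le\varphi(\tau)$. Such a choice exists because $\sum_l\omega(2^{-l})$ converges, whereas $\sum_l4^l\varphi(\kappa2^{-l})$ diverges for every $\kappa>0$. Set

$$M=\lceil s/\varphi(\tau)\rceil,\qquad\sigma=\min\{\tau,\ a/(2M)\},\qquad B=B_t.$$

Since $M\le2s/\varphi(\tau)$, we have $Mt^2\omega(t)\le1$.

Write $tBe_i=c_i^+-c_i^-$ with $c_i^\pm\in D$, and put $c=\frac\lambda4\sum_{i=1}^2(c_i^++c_i^-)$. Then $\|c\|\le\lambda$, and

$$c+Bv=\lambda\sum_{i=1}^2\Big[\Big(\frac14+\frac{v^{(i)}}{\lambda t}\Big)c_i^++\Big(\frac14-\frac{v^{(i)}}{\lambda t}\Big)c_i^-\Big].$$

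As $D$ is convex and contains $0$, the compact set

$$\Omega_0=\{c+Bv:\ |v^{(1)}|,|v^{(2)}|\le6\varepsilon\}$$

lies in $D$.

*Step 2: construction of a stage.* The stage consists of $M$ *strokes*, each a run of pushes of size $\sigma$. Let $u$ be the second coordinate of the sum of the vectors $d$ used so far in the stage. An odd stroke uses the sign $+$ until $u\ge\varepsilon$ for the first time. An even stroke uses the sign $-$ until $u\le0$ for the first time.

If a stroke of sign $\pm$ begins at position $z$, all its pushes use

$$\Omega=\Omega_0\cup\{w^*\},\qquad w^*=z+\frac{\varepsilon}{\Lambda^2}(w_\pm-z)\in\Gamma.$$

Since $\sigma\le\varepsilon$, we always have $-\varepsilon\le u\le2\varepsilon$. A complete stroke changes $u$ by at least $\varepsilon$. By Lemma 1.5(i), a stroke contains at most $4\varepsilon/\sigma$ pushes.

Number the pushes of all stages consecutively. Push $j$ has vector $d_j$ and affine function $\delta_j$, and it changes the position from $z_{j-1}$ to $z_j$.

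*Step 3: all positions have norm at most $1/2$.* This will show that Lemma 1.5 is always applicable. We argue by induction, starting from $z_0=0$. If all earlier positions have norm at most $1/2$, the next push can be made, and it leads to a position of norm at most $1/2+\sigma\le1$. Thus all positions up to the new one belong to $D$.

Divide the pushes made so far in a stage into consecutive *blocks*. Close a block as soon as the first coordinate of the sum of its vectors has absolute value at least $\varepsilon$. Only the last block can be unclosed.

Consider a block of pushes $m+1,\dots,m+k$, and put

$$v_j=\sum_{i=m+1}^jd_i,\qquad w_j=c+Bv_j,\qquad Y_j=\|z_j-c\|^2,\qquad\rho=2t\omega(t)\sigma+\frac{6\sigma^2}a.$$

We have $|v_j^{(1)}|\le2\varepsilon$ and $|v_j^{(2)}|\le3\varepsilon$. Hence $\|v_j\|\le4\varepsilon$, $\|Bv_j\|\le5\varepsilon$, and $c+2Bv_j\in\Omega_0$. Since $\delta_j$ is affine and nonnegative on $\Omega_0$,

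$$\delta_j(w_j)\ge\tfrac12\delta_j(c)\ge0.$$

Moreover, $w_j-w_{j-1}=Bd_j$, so

$$\|z_{j-1}-w_j\|^2\le\|z_{j-1}-w_{j-1}\|^2-2\langle z_{j-1}-w_j,Bd_j\rangle.$$

Insert both inequalities into (1.6) with $w=w_j$, and apply (2.5) to $z_{j-1},w_j\in D$. This gives

$$\|z_j-w_j\|^2+\tfrac12\delta_j(c)\le\|z_{j-1}-w_{j-1}\|^2+\rho.\tag{2.6}$$

Write $\Delta=Y_{m+k}-Y_m$ and $v=v_{m+k}$. We have $w_m=c$. Also $\big|Y_j-\|z_j-w_j\|^2\big|\le4\|Bv_j\|\le20\varepsilon$, since $z_j$, $c$ and $w_j$ lie in the unit ball. Summing (2.6) over the block yields

$$X:=k\rho+20\varepsilon-\Delta\ \ge\ \tfrac12\sum_j\delta_j(c)\ \ge0.\tag{2.7}$$

On the other hand, (1.6) with $w=c$ and Lemma 1.5(i) give

$$\big|Y_j-Y_{j-1}+\delta_j(c)-2\langle p-Lc,d_j\rangle\big|\le\frac{6\sigma^2}a\le\rho.$$

Sum over the block and recall that $p=100e_1$. Using (2.7), we find

$$\begin{aligned}200|v^{(1)}|&\le|\Delta|+\sum_j\delta_j(c)+2|\langle Lc,v\rangle|+k\rho\\&\le(k\rho+20\varepsilon+X)+2X+8\varepsilon+k\rho\\&=5k\rho+88\varepsilon-3\Delta.\end{aligned}\tag{2.8}$$

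For a closed block, $|v^{(1)}|\ge\varepsilon$, and so $3\Delta\le5k\rho$. For an unclosed block, $3\Delta\le5k\rho+88\varepsilon$.

The stage has at most $4M\varepsilon/\sigma$ pushes, and

$$\frac{4M\varepsilon}{\sigma}\,\rho=\lambda\Big(\frac{Mt^2\omega(t)}3+\frac{tM\sigma}a\Big)\le\lambda.$$

Let $z_i$ be the position at the start of the stage and $z_j$ the latest position in it. Adding the estimates for the blocks gives $3(Y_j-Y_i)\le5\lambda+88\varepsilon\le9\lambda$. Therefore

$$\|z_j\|^2-\|z_i\|^2=Y_j-Y_i+2\langle z_j-z_i,c\rangle\le7\lambda.$$

This applies to the current stage and to every earlier one. Hence the squared norm of the new position is at most $7\sum_s2^{-s}/28=1/4$, which completes the induction.

*Step 4: each stroke produces a jump.* Consider a stroke of sign $\pm$, made of pushes $m+1,\dots,m+k$, and let $v$ be the sum of its vectors. Then $\pm v^{(2)}\ge\varepsilon$ and $\|v\|\le k\sigma\le4\varepsilon$, so

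$$\langle L(w_\pm-z_m),v\rangle\ge5\varepsilon-4\varepsilon=\varepsilon.$$

Put $R=\max_{m\le j<m+k}\|Lz_j-Lz_m\|$. Since $\|z_m-w^*\|\le\varepsilon/\Lambda$, summing the inequalities $\delta_j(w^*)\ge0$ gives

$$0\le\|z_{m+k}-w^*\|^2\le\frac{\varepsilon^2}{\Lambda^2}+8\varepsilon R-\frac{2\varepsilon^2}{\Lambda^2}+8\varepsilon\sigma=8\varepsilon(R+\sigma-4\tau).$$

Thus $R\ge3\tau$. By Lemma 1.5(ii), two of the iterates $x_n$ that immediately precede the projections of this stroke are at distance at least $R-2\sigma\ge\tau$.

Different strokes occupy disjoint time intervals. For the value of $\tau$ in stage $s$, it follows that $\varphi(\tau)J_\tau\ge\varphi(\tau)M\ge s$. These values of $\tau$ tend to $0$, and the theorem follows. ∎

Together, the two theorems give the integral test.

**Corollary 2.4.** *Let $\dim H\ge2$, let $\gamma_n\in[a,1]$ with $a>0$, and let $\varphi$ be a gauge. Consider all starting points and all sequences of nonexpansive mappings of $H$ with a nonempty common fixed point set $F$. The following are equivalent.*

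(a) *$\int_0^1\varphi(t)t^{-3}\,dt<\infty$.*

(b) *For some choice of $\{\mu_k\}$ and some constant $c_\varphi$, the iterates (1.3) always satisfy $V_\varphi\le c_\varphi\operatorname{dist}(x,F)^2$.*

(c) *Some nonexpansive scheme always has $V_\varphi<\infty$.*

(d) *Some nonexpansive scheme always has $J_\tau=O(1/\varphi(\tau))$ as $\tau\to0$, with a constant that may depend on the starting point and the mappings.*

*Proof.* Under (a), the numbers $\mu_k=4^k\varphi(2^{3-k})$ are summable, so Theorem 2.1 gives (b). The implications (b)⇒(c)⇒(d) are immediate. Theorem 2.3 gives (d)⇒(a). ∎

For example, the single choice $\mu_k=k^{-2}$ gives finite $r$-variation for every $r>2$, while no nonexpansive scheme always gives finite quadratic variation. More precisely, a nonexpansive scheme can guarantee $J_\tau=O(\tau^{-2}\log^\beta(1/\tau))$ if and only if $\beta>1$.

For the finite families considered in [5], Theorem 2.1 takes the following form.

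**Corollary 2.5.** *Let $T_1,\dots,T_N$ be nonexpansive mappings of $C$ into itself with $F=\bigcap_iF(T_i)\ne\emptyset$. Use them in (1.3) in any fixed order in which each occurs infinitely often, with weights in $[a,1]$, $a>0$. Then $\{x_n\}$ converges strongly to a point of $F$, and $x\mapsto\lim_nx_n$ is a $\sqrt{1+\mu}$-Lipschitz retraction of $C$ onto $F$.*

Here $\mu$ may be taken as small as desired. The cyclic order corresponds to the $K$-mapping, and $N=1$ to Mann's iteration. The weight $\gamma_n=1$ is allowed.

Unlike (1.2), the method does not select the solution of a prescribed variational inequality. Also, the construction in Theorem 2.3 is not confined to a finite family of mappings. We do not know whether (1.4) remains necessary for finite families in infinite dimensions.
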